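# POLICY COVERS AND NASH LEARNING WITHOUT COMMON EMISSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block models assume that a latent state looks the same however it was reached. We show that a small overlap suffices. Emissions may depend on the entire history, provided the label laws they induce under each candidate decoder stay within total variation $\xi<1$ of one another. With $S$ latent states, $J$ joint actions, horizon $H$, and decoder class $\Phi$, we learn a policy cover and an $\varepsilon$-optimal policy from $J^{O(k)}\,\mathrm{poly}(S,H,1/\varepsilon,\log|\Phi|)$ episodes, where $k=O(1+\log(SH/\varepsilon)/\log(1/\xi))$. There is no error floor. For fixed $J$, the cost is polynomial even if an adversary who sees the history chooses 99% of the observations among those that decode correctly. Coverability can then be exponential. A lower bound shows that the factor $J^{\Theta(k)}$ is necessary. In zero-sum games, the same budget gives an $\varepsilon$-Nash pair when the observations themselves are Markov and overlap. Dropping either condition makes equilibrium learning exponentially hard, although control remains tractable. The main tool is a coupling lemma: Bellman consistency over $k$ random steps forces a value hypothesis to be nearly a function of the true latent state.

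## 1 INTRODUCTION

An observation can determine the current state exactly and still carry traces of how that state was reached. Backgrounds persist, and earlier actions leave marks that have no effect on reward. Block models exclude these traces by assuming *common emissions*: given the latent state, the observation is independent of the past. This assumption underlies guarantees that scale with $\log|\Phi|$ (Du et al., 2019; Misra et al., 2020; Rohatgi & Foster, 2025).

Anonymous (2027) isolates what the assumption provides. Given the latent state, each candidate decoder has the same label law under every policy. That paper uses this invariance to calibrate policy covers for Nash learning. It leaves approximately common emissions open and anticipates additional error terms. We let the label laws vary with the history by any fixed amount $\xi<1$. A perturbation argument says nothing once $\xi$ exceeds about $1/H$, so two difficulties need new treatment.

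The first is validation. A wrong decoder can behave differently under every policy, and the learner never sees a latent label. We validate a hypothesis by following the roll-in with random actions. Suppose two of its labels occur with the same latent state. Their continuations can be coupled so that the labels meet with probability at least $1-\xi$ at each step. A Bellman-consistent hypothesis must therefore give them almost the same values.

The second is generalization to new policies. An emission process that remembers the actions can recognize which hypothesis is being followed and corrupt only that one. Optimistic elimination might then take $|\Phi|$ rounds. We execute the median of all hypotheses that agree with the chosen one on existing data. Misleading this median requires corrupting a constant fraction of them, and validation then removes that fraction.

The paper makes three contributions:

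- **Covers and optimal control under overlap.** For every $\xi<1$, online interaction yields a latent policy cover and an $\varepsilon$-optimal policy. Latent transitions may be stochastic. No resets, reachability bound, coverability bound, or Bellman completeness are assumed.
- **Nash guarantees and their boundary.** The same method withstands any supplied exploiter. It learns an unrestricted Nash pair when observations are Markov and overlap. Without either condition, Nash learning can require $2^{\Omega(H)}$ episodes with only two decoders.
- **The price of history dependence.** The only nonpolynomial cost is $J^{O(k)}$. For small $\varepsilon$, a lower bound matches it up to the constant in the exponent.

## 2 SETTING: BLOCK GAMES WITH HISTORY-DEPENDENT EMISSIONS

**Game and learning objective.** At stage $h\le H$, both players see an observation $x_h$ from a countable set. They simultaneously choose a joint action $u_h=(a_h,b_h)\in\mathcal U$, where $J=|\mathcal U|=AB\ge2$. The case $B=1$ is single-agent control. The observations $x_1$ and $x_{H+1}$ are fixed. Write $\tau_h=(x_1,u_1,\dots,x_h,u_h)$.

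The latent state is $z_h=\phi^\star(x_h)\in[S]$, for an unknown member $\phi^\star$ of a known finite class $\Phi$. Given $\tau_h$,

$$z_{h+1}\sim T_h(\cdot\mid z_h,u_h),\qquad x_{h+1}\sim O_{h+1}(\cdot\mid z_{h+1},\tau_h),$$

and $O_{h+1}(\cdot\mid z,\tau_h)$ is supported on $\{\phi^\star=z\}$. The learner observes the reward $R_h(z_h,u_h)\ge0$. Rewards sum to at most one along every state–action sequence. All of $T,O,R$ are unknown and fixed across episodes.

Policies may depend on the history. During training, a centralized policy $\omega$ may choose both actions. Let $Q_h^\star(z)\in[0,1]^{\mathcal U}$ be the minimax action values of the latent game. Its value $V^\star$ is also the value of the observed game. Define

$$\mathrm{Gap}(\pi,\nu)=\sup_{\pi'}V^{\pi',\nu}-\inf_{\nu'}V^{\pi,\nu'},\qquad v_h(z)=\sup_\omega\Pr\nolimits_\omega(z_h=z).$$

Throughout, $\|\cdot\|$ is the maximum norm over joint actions.

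**Overlap.** Let $\phi_\#O$ denote the law of $\phi(x)$ for $x\sim O$. The emissions have *$\xi$-overlap* if

$$D_{\rm TV}\big(\phi_\#O_{h+1}(\cdot\mid z,\tau_h),\ \phi_\#O_{h+1}(\cdot\mid z,\tau'_h)\big)\le\xi \tag{1}$$

for all $\phi\in\Phi$, all $h,z$, and all histories ending in the same latent state and joint action. We assume (1) throughout, with $\xi$ known.

The emissions are *$\xi$-forgetful* if two further conditions hold: $O_{h+1}$ depends on $\tau_h$ only through $(x_h,u_h)$, and (1) holds for the observation laws themselves. Only Theorem 5 needs this stronger property.

**Examples.** Common emissions have $\xi=0$, while $\xi=1$ imposes no restriction. Overlap holds if each observation comes from a common emission with probability $1-\xi$ and from an arbitrary history-dependent emission otherwise. It also holds if observations are driven by an exogenous Markov chain whose rows are pairwise within distance $\xi$. That model is forgetful when the observation determines the exogenous state.

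**Accuracy schedule.** For $\varepsilon,\delta\in(0,1)$, set

$$\eta=\frac{\varepsilon}{40SH^2},\quad \gamma=\frac{\eta}{400SH^2},\quad \lambda=\frac{\gamma}{17HS^3J^{2k}},\quad \alpha=\frac{\gamma\lambda}{5S^2J^{2k}}. \tag{2}$$

Here $k$ is the least positive integer with $\xi^k\le\gamma$, or $H$ if that is smaller.

## 3 VALIDATING HYPOTHESES WITHOUT LATENT LABELS

### 3.1 HYPOTHESES, PROBES, AND RESIDUALS

A *hypothesis* $f$ consists of a decoder $\phi\in\Phi$, a terminal stage $t$, and tables $q_h:[S]\to[0,1]^{\mathcal U}$ for $h\le t$. Entries are multiples of $1/\lceil 8H/\alpha\rceil$. We use two kinds.

| Kind | Terminal stage | Operator $\mathrm{op}$ | Reward $R^f_h$ | Last validated stage $s$ |
|---|---|---|---|---|
| Reach | $t\le H$ | maximum entry | $0$ | $t-k$ |
| Game | $t=H+1$, with $q_t=0$ | matrix-game value | $R_h$ | $H+1$ |

Both operators are 1-Lipschitz. Let $\mathcal F$ be the set of all hypotheses, and put

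$$Q^f_h(x)=q_h(\phi(x)),\quad V^f_h=\mathrm{op}\,Q^f_h,\quad D^f_h=Q^f_h(x_h,u_h)-R^f_h(z_h,u_h)-V^f_{h+1}(x_{h+1}).$$

A *probe* $P=(\omega,j)$, with $j\in[H]$, follows $\omega$ before stage $j$ and then takes independent uniform joint actions. It is *open at* $h$ if $j\le h$. We also write $P$ for its trajectory law. The residual of $f$ is

$$\mathrm{res}_P(f)=\max_{\phi'\in\Phi}\sum_{h=j}^{t-1}\sum_{y,y',u}\Big|\mathbb E_P\big[D_h^f\,\mathbf 1\{\phi(x_h)=y,\ \phi'(x_h)=y',\ u_h=u\}\big]\Big|.$$

Every term can be estimated from trajectories. Hats denote empirical versions. We say that $f$ *passes* on $P$ if $\widehat{\mathrm{res}}_P(f)\le\alpha/2$, and *weakly passes* if $\widehat{\mathrm{res}}_P(f)\le4HS\lambda$.

### 3.2 CONSISTENT HYPOTHESES ARE NEARLY LATENT

Write $P_h(y,z)=P(\phi(x_h)=y,\ z_h=z)$.

**Lemma 1 (Labels of one state have nearly equal values).** *Let $f$ be a hypothesis, let $h\le s$, and let $P,P'$ be open at $h$. Whenever the denominators are positive,*

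$$\|q_h(y)-q_h(y')\|\le\gamma+J^k\left(\frac{\mathrm{res}_P(f)}{P_h(y,z)}+\frac{\mathrm{res}_{P'}(f)}{P'_h(y',z)}\right). \tag{3}$$

The two roll-ins may be unrelated, and no cover is needed. The proof couples two auxiliary Markov chains built from the probes' one-step statistics. These chains reproduce the probes' marginals, so the residuals control their Bellman errors even though the real label process is not Markov. The factor $J^k$ multiplies only the residuals. It does not multiply $\gamma$, and this is why every $\xi<1$ is allowed.

For a library $\Psi$ of probes that includes one open at stage 1, let

$$c_h(z)=\max\{P(z_h=z):P\in\Psi\text{ open at }h\},$$

and let $P_{h,z}$ attain the maximum. Call $(h,z)$ *known* if $c_h(z)\ge\lambda$. These objects appear only in the analysis.

**Lemma 2 (Latent tables behind a consistent hypothesis).** *Suppose $\mathrm{res}_P(f)\le\alpha$ for every $P\in\Psi$. There are tables $\bar q_h(z)\in[0,1]^{\mathcal U}$ and $w_h(z)$, for $h\le s$, with the following properties.*

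*(a) Every $P\in\Psi$ open at $h$ satisfies $\mathbb E_P(\|Q_h^f(x_h)-\bar q_h(z_h)\|-\gamma)_+\le2S^2J^k\alpha$.*

*(b) Any probe $P$ open at $h$ with $\mathrm{res}_P(f)\le\alpha$ satisfies $\mathbb E_P[\|Q_h^f(x_h)-\bar q_h(z_h)\|\,\mathbf 1\{z_h\text{ known}\}]\le2\gamma$.*

*(c) At known states with $h<s$,*

$$w_h(z,u)=R^f_h(z,u)+\sum_{z'}T_h(z'\mid z,u)\,\mathrm{op}\,w_{h+1}(z'). \tag{4}$$

*Elsewhere $w_h(z)=\bar q_h(z)$. At every state, $\|w_h(z)-\bar q_h(z)\|\le3H\gamma$.*

Thus $f$ has a counterpart, $w\circ\phi^\star$, that agrees with it on the data. Its Bellman equations at known states hold whatever the emissions do. The learner cannot identify this counterpart, but it can keep it in a voting set.

## 4 FROM VALIDATION TO COVERS AND NASH GUARANTEES

To *probe* a policy means to run each of its $H$ probes for $n$ fresh episodes. Appendix A specifies $n$ and an event $\mathcal E$, of probability at least $1-\delta$, on which all estimates have error at most $\alpha/4$. Let $L=1+\lfloor\log_{4/3}|\mathcal F|\rfloor$.

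### 4.1 CONSTRUCTING A COVER

Consider a reach hypothesis $f$ with $t>2k$, and write $m=t-2k$. Call $f$ *pending* if it passes on all of $\Psi$ and

$$V_1^f(x_1)\ge\eta,\qquad \widehat{\mathbb E}_PV_m^f(x_m)\le\frac{\eta}{8S}\quad\text{for every }P\in\Psi\text{ open at }m.$$

A pending hypothesis promises a value that the library is far from attaining.

**Algorithm 1: Cover construction by validated voting**

1. Probe the uniform policy, and let $\Psi$ consist of its probes.
2. While a pending hypothesis $f$ exists, run the following phase, with $s=t-k$ and $m=t-2k$.
   - **Form a committee.** Let $\mathcal C$ contain every reach hypothesis $g$ with terminal stage $s$ that weakly passes on $\Psi$ and satisfies $\widehat{\mathbb E}_P\|Q^g_h(x_h)-Q^f_h(x_h)\|\le6H\gamma$ for all $h\le s$ and all $P\in\Psi$ open at $h$.
   - **Vote for $L$ rounds, stopping if $\mathcal C$ is empty.** Let $\widehat Q_h(x)$ be the entrywise median of $Q^g_h(x)$ over $\mathcal C$. Let $\omega$ maximize $\widehat Q$ before stage $m$ and act uniformly afterward. Probe $\omega$. Delete each member that does not weakly pass on all these probes.
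   - **Extend the library.** Add this phase's probes to $\Psi$.
3. Return $\Psi$.

**Theorem 3 (Policy covers under overlap).** *On $\mathcal E$, Algorithm 1 stops within $K=\lceil SH\log_2(1/\lambda)\rceil$ phases. Its output satisfies*

$$v_h(z)\ge2\eta\quad\Longrightarrow\quad c_h(z)\ge\frac{\eta}{16SJ^{2k}}\ge\lambda .$$

Each voting round either removes more than a quarter of the committee or doubles the coverage of some latent state. The counterpart from Lemma 2 survives until the latter happens. Hence every phase improves latent coverage, although the learner never observes where.

### 4.2 CONTROL AND EQUILIBRIUM

A *response rule* is any procedure that receives a maximizer policy and returns an executable minimizer policy. After Algorithm 1, let $\mathcal C$ be the set of game hypotheses that pass on $\Psi$. Repeat these steps:

1. Let $\widehat\pi_h(x)$ be a maximin strategy for the entrywise median of $Q_h^g(x)$ over $\mathcal C$.
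2. Obtain a response $\nu$ and probe $(\widehat\pi,\nu)$.
3. If at least three quarters of $\mathcal C$ pass on all these probes, stop. Otherwise delete the members that fail.

**Theorem 4 (Control without an error floor).** *On $\mathcal E$, this procedure stops within $L$ rounds, and its last pair satisfies $V^{\widehat\pi,\nu}\ge V^\star-\varepsilon$. In particular, for $B=1$ it returns an $\varepsilon$-optimal policy.*

If the rule returns best responses, then $\widehat\pi$ is $\varepsilon$-maximin. Forgetful emissions make the rule unnecessary.

**Theorem 5 (Nash learning).** *Suppose the emissions are $\xi$-forgetful. On $\mathcal E$, some game hypothesis $f$ passes on the output of Algorithm 1. For any such $f$, playing a saddle point of $Q^f_h(x)$ at each observation gives a Markov product pair with $\mathrm{Gap}\le\varepsilon$.*

### 4.3 TOTAL EPISODE COST

Including cover construction, the learner in each theorem uses

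$$N=J^{8k}\cdot\mathrm{poly}\big(S,H,J,\varepsilon^{-1},\log(|\Phi|/\delta)\big),\qquad k\le1+\frac{\log(16000\,S^2H^4/\varepsilon)}{\log(1/\xi)} \tag{5}$$

episodes. Any work inside a supplied response rule is additional. The bound is polynomial for fixed $J$ and fixed $\xi<1$. It is polynomial in all parameters when $\xi\le J^{-c}$ for a constant $c>0$.

## 5 SHARPNESS AND A HIDDEN-COORDINATE INSTANCE

### 5.1 TWO LOWER BOUNDS

**Proposition 6 (The window cost is necessary).** *Let $A,H\ge2$, $\xi\in(0,1)$, and $\varepsilon\le1/16$. Put*

$$\ell=\min\left\{H-1,\ \left\lfloor\frac{\log(1/(4\varepsilon))}{2\log(1/\xi)}\right\rfloor\right\}.$$

*There is a single-agent family with $\xi$-forgetful emissions, $S=A+1$, and $\log|\Phi|=\ell\log A$ on which finding an $\varepsilon$-optimal policy with probability $3/4$ requires at least $\frac34A^\ell-1$ episodes.*

If also $\varepsilon\le1/(SH)$, then $k=O(\ell+1)$. The worst-case price of history dependence is therefore $J^{\Theta(k)}$, up to polynomial factors. As $\xi\to1$, the lower bound reaches order $A^{H-1}$, so some overlap is necessary.

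**Proposition 7 (Equilibrium needs forgetting).** *For every $\xi\in(0,1)$ and $H\ge3$, there is a family with $\xi$-overlap and $S=A=B=|\Phi|=2$ on which achieving $\mathrm{Gap}<\xi/2$ with probability $3/4$ requires at least $2^{H-3}$ episodes. The family can satisfy either one of the two additional conditions in the definition of forgetful emissions.*

A controller must interpret only the observations that its own policy produces. An equilibrium strategy must also interpret those that any opponent can provoke.

### 5.2 HIDDEN COORDINATES WITH ADVERSARIAL NUISANCE BITS

Anonymous (2027) studies observations $x\in\{0,1\}^p$ with decoders $\phi_i(x)=x_i$, where all bits except the true one are independent and fair. Condition (1) allows those bits to be arbitrarily correlated with one another and with the past. It suffices that each has conditional probability in $[0.01,0.99]$ of being one, given the history and the new latent state. For fixed $J$, Theorem 4 then uses $\mathrm{poly}(H,1/\varepsilon,\log(p/\delta))$ episodes.

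Coverage of candidate events cannot explain such guarantees. Give each action sequence $\theta\in\mathcal U^{H-1}$ its own nuisance bit. Keep it zero, except that at stage $H$ it equals one with probability $\xi$ if $\theta$ was played. Then (1) holds and $\log p=O(H\log J)$, but the coverability coefficient is at least $\xi J^{H-1}$. A library of $M$ distinct action sequences has simultaneous coverage factor $M$ in the sense of Anonymous (2027). Common emissions would bound that factor by two.

## 6 RELATED WORK

**Block models and coverage.** Existing cover constructions use common emissions (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023; Rohatgi & Foster, 2025). Game results use common emissions or exact low rank (Ni et al., 2023; Anonymous, 2027). The robust Bellman-rank analysis of Jiang et al. (2017) tolerates approximate structure at the price of an additive error. The general guarantees of Jin et al. (2022) and Xie et al. (2023) require Bellman completeness together with bounded eluder dimension or coverability. Here the backup of a wrong decoder can depend on the whole history.

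**Correlated observations.** Exogenous Block MDPs have been learned with deterministic or nearly deterministic latent dynamics (Efroni et al., 2022; Levine et al., 2025), and with resets (Mhammedi et al., 2024). Those results allow noise that violates (1), but the noise cannot respond to actions. State-representation selection allows arbitrary history dependence at a cost polynomial in $|\Phi|$ (Maillard et al., 2011; Ortner et al., 2019). We know of no published online guarantee that combines polylogarithmic dependence on $|\Phi|$, stochastic latent dynamics, and a constant fraction of adversarial emissions.

**Techniques.** Testing Bellman equations on the common refinement of two candidate partitions comes from Xie & Jiang (2021), who use it offline under strong coverage. The coupling contraction is Dobrushin's (1956). Following a cover with a short window of random actions appears in work on observable POMDPs (Golowich et al., 2022). Known states come from Kearns & Singh (2002). Voting and retraining on the resulting policy follow the halving algorithm (Littlestone, 1988) and DAgger (Ross et al., 2011). The new steps are Lemma 1, which replaces the expert labels those two methods need, and the latent counterpart that makes voting usable for exploration.

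## 7 CONCLUSION

Learning with an unknown decoder remains possible when observations depend heavily on the past. It is enough that no candidate label can carry the past forward with certainty. Short random continuations then validate hypotheses, and voting extends them to new policies. History dependence costs $J^{\Theta(k)}$ in episodes and nothing in attainable accuracy.

## A ESTIMATION AND AUXILIARY FACTS

**The event $\mathcal E$.** Cap the number of probes at $N_{\rm pr}=H(1+(K+1)L)$, and take

$$n=\left\lceil128\left(\frac{HS^2J}{\alpha}\right)^2\log\frac{12HS^2J|\mathcal F|^2N_{\rm pr}}{\delta}\right\rceil.$$

For each probe, the algorithms use at most $6HS^2J|\mathcal F|^2$ means of variables in $[-2,2]$. These variables are fixed in advance, and the probe's episodes are i.i.d. given earlier data. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every mean has error at most $\alpha/(4HS^2J)$. Call this event $\mathcal E$.

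On $\mathcal E$, every estimated residual, distance, and value has error at most $\alpha/4$. Passing therefore implies $\mathrm{res}_P\le\alpha$, and weakly passing implies $\mathrm{res}_P\le5HS\lambda$. The proofs below show that the cap is not exceeded on $\mathcal E$. Finally,

$$\alpha^{-1}=85HS^5J^{4k}/\gamma^2,\qquad \log|\mathcal F|=O\big(\log|\Phi|+HSJ\log(H/\alpha)\big).$$

Since $k\le H$, the total $nN_{\rm pr}$ satisfies (5).

**Lemma 8 (Rounded latent tables).** *Let $g$ have decoder $\phi^\star$ and tables obtained by rounding tables $w_h$ with entries in $[0,1]$. If $w$ satisfies (4) everywhere before its terminal stage, then $g$ passes on every probe, on $\mathcal E$. If $g$ is a reach hypothesis and (4) holds at known states, then for $P=(\omega,j)$,*

$$\mathrm{res}_P(g)\le\alpha/4+\sum_{h=j}^HP(z_h\text{ unknown}).$$

*Proof.* At each stage, the events in the residual form a partition determined by $\tau_h$. Hence $\mathrm{res}_P(g)\le\sum_h\mathbb E_P|\mathbb E[D_h^g\mid\tau_h]|$. Where (4) holds, the conditional mean consists of two rounding errors and is at most $\alpha/(4H)$ in absolute value. For a reach hypothesis it is always at most one. ∎

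**Lemma 9 (Medians).** *Let $\widehat Q_h$ be the entrywise median over $\mathcal C$. If $\mathcal C'\subseteq\mathcal C$ and $|\mathcal C'|\ge\frac34|\mathcal C|$, then every observation $x$ and vector $w$ satisfy*

$$\|\widehat Q_h(x)-w\|\le\frac4{|\mathcal C|}\sum_{g\in\mathcal C'}\|Q^g_h(x)-w\|.$$

*Proof.* Take an entry attaining the left side. At least half of $\mathcal C$ is at least as far from $w$ as the median in that entry. At least $|\mathcal C|/4$ of these members lie in $\mathcal C'$. ∎

## B COMPLETE PROOFS

### B.1 VALIDATION

*Proof of Lemma 1.* Call $c=(\phi(x),\phi^\star(x))$ the *cell* of $x$. For $h\le i<t$ and a cell $c=(\bar y,\bar z)$ of positive probability under $P$ at stage $i$, define

$$e_i(c,u)=\mathbb E_P[D_i^f\mid c,u],\qquad \Lambda_i(y^+\mid c,u,z^+)=P(\phi(x_{i+1})=y^+\mid c,u,z_{i+1}=z^+).$$

Every action has positive conditional probability because the probe is open. Given $(c,u)$, the next latent state has law $T_i(\cdot\mid\bar z,u)$. Therefore

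$$q_i(\bar y,u)=e_i(c,u)+R_i^f(\bar z,u)+\sum_{z^+,y^+}T_i(z^+\mid\bar z,u)\,\Lambda_i(y^+\mid c,u,z^+)\,\mathrm{op}\,q_{i+1}(y^+). \tag{6}$$

Taking $\phi'=\phi^\star$ in the residual gives $\sum_{i\ge h}\mathbb E_P|e_i|\le\mathrm{res}_P(f)$. Define $e_i'$ and $\Lambda_i'$ from $P'$ in the same way.

Each $\Lambda_i(\cdot\mid c,u,z^+)$ is a mixture of label laws from (1), over histories ending in $(\bar z,u)$. By convexity, it is within distance $\xi$ of $\Lambda_i'(\cdot\mid c',u,z^+)$ whenever $c$ and $c'$ share their latent state.

*The coupled process.* Let $h^+=\min\{h+k,t\}$. Start from $(Y_h,Y'_h,Z_h)=(y,y',z)$. At each stage $i<h^+$:

1. Choose $U_i$ attaining $\Delta_i=\|q_i(Y_i)-q_i(Y'_i)\|$.
2. Draw $Z_{i+1}\sim T_i(\cdot\mid Z_i,U_i)$.
3. Draw $(Y_{i+1},Y'_{i+1})$ from a maximal coupling of $\Lambda_i(\cdot\mid (Y_i,Z_i),U_i,Z_{i+1})$ and $\Lambda_i'(\cdot\mid (Y_i',Z_i),U_i,Z_{i+1})$.

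We claim that

$$\Pr\{(Y_i,Z_i)=c\}\le J^{i-h}P_i(c)/P_h(y,z).$$

This is immediate at $i=h$. If it holds at $i$, uniformity of the probe's action gives

$$\Pr\{(Y_i,Z_i)=c,\ U_i=u\}\le J^{i-h+1}P_i(c,u)/P_h(y,z). \tag{7}$$

Given its past, the auxiliary process draws $(Y_{i+1},Z_{i+1})$ from the kernel $T_i\Lambda_i$. This kernel maps $P_i(c,u)$ to $P_{i+1}$, which proves the claim at $i+1$. The same argument applies to the primed copy. In particular, all conditional laws used above are defined.

*Contraction.* Subtract the two instances of (6) at action $U_i$. The rewards cancel. Since $\mathrm{op}$ is 1-Lipschitz,

$$\Delta_i\le|e_i|+|e_i'|+\mathbb E[\Delta_{i+1}\mid\text{past}].$$

Let $G_i$ be the event that the two labels differ at all stages $h,\dots,i$. Equal labels give $\Delta=0$. Thus $\Delta_h=\Delta_h\mathbf 1_{G_h}$ and $\Delta_{i+1}\mathbf 1_{G_i}=\Delta_{i+1}\mathbf 1_{G_{i+1}}$. Iterating gives

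$$\Delta_h\le\sum_{i=h}^{h^+-1}\mathbb E(|e_i|+|e_i'|)+\mathbb E[\Delta_{h^+}\mathbf 1_{G_{h^+}}].$$

By (7), the sum is at most the residual term in (3). If $h^+=H+1$, the last term is zero. Otherwise $h^+=h+k\le H$, so $k<H$, and that term is at most $\Pr(G_{h^+})\le\xi^k\le\gamma$. ∎

*Proof of Lemma 2.* If $c_h(z)=0$, set $\bar q_h(z)=0$. Otherwise choose a label $y'$ whose cell $(y',z)$ has probability at least $c_h(z)/S$ under $P_{h,z}$, and set $\bar q_h(z)=q_h(y')$. For any probe $P$ open at $h$ with residual at most $\alpha$, Lemma 1 gives

$$(\|q_h(y)-\bar q_h(z)\|-\gamma)_+\le J^k\alpha\left(\frac1{P_h(y,z)}+\frac S{c_h(z)}\right).$$

Multiply by $P_h(y,z)$ and sum over cells. For $P\in\Psi$, the inequality $P(z_h=z)\le c_h(z)$ proves (a). For a general probe, the sum over known states is at most $J^k\alpha(S^2+S/\lambda)\le\gamma$, which proves (b).

For (c), fix a known $(h,z)$ with $h<s$ and an action $u$. Under $P_{h,z}$, the event $\{z_h=z,u_h=u\}$ has probability at least $\lambda/J$. The conditional mean of $D^f_h$ on this event is therefore at most $J\alpha/\lambda$ in absolute value. Replace $Q^f$ by $\bar q$ at stages $h$ and $h+1$, using (a). This gives

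$$\Big|\bar q_h(z,u)-R_h^f(z,u)-\sum_{z'}T_h(z'\mid z,u)\,\mathrm{op}\,\bar q_{h+1}(z')\Big|\le2\gamma+\frac J\lambda(4S^2J^k+1)\alpha\le3\gamma .$$

Define $w$ backward from $w_s=\bar q_s$, using (4) at known states and $\bar q$ elsewhere. Each of at most $H$ steps adds at most $3\gamma$ to the maximum distance from $\bar q$. ∎

### B.2 COVER CONSTRUCTION

*Proof of Theorem 3.* Fix a phase. All library quantities refer to its start. Call a probe *stale* if

$$P(z_h=z)\le2\max\{c_h(z),\lambda\}$$

for every $z$ and every $h\le H$ at which it is open. Library probes are stale. At each such stage, a stale probe gives unknown states total mass at most $2S\lambda$. Suppose, for a contradiction, that every probe of the phase is stale.

Apply Lemma 2 to the pending hypothesis $f$. The tables $w$ lie in $[0,1]$. Parts (a) and (c) give

$$\mathbb E_P\|Q_h^f(x_h)-w_h(z_h)\|\le5H\gamma\qquad(h\le s,\ P\in\Psi\text{ open at }h). \tag{8}$$

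*Step 1: the committee never empties.* Let $g^\circ$ have decoder $\phi^\star$, terminal stage $s$, and the rounded tables $w$. By (8), its empirical distances from $f$ are at most $6H\gamma$. By Lemma 8, its empirical residual on a stale probe is at most $\alpha/2+2HS\lambda\le4HS\lambda$. Hence $g^\circ$ enters the committee and is never deleted.

*Step 2: survivors are accurate on the new policy.* Fix a round with policy $\omega$, a member $g$ that survives it, and a stage $h<m$. Membership and (8) give

$$\mathbb E_P\|Q_h^g(x_h)-w_h(z_h)\|\le12H\gamma\qquad(P\in\Psi\text{ open at }h).$$

The probe $(\omega,h)$ has the same law of $x_h$ as $\omega$. Let $d(z)$ be its latent law. For a known $z$ with $d(z)>0$, draw labels $y$ and $y'$ of $g$ independently from $(\omega,h)$ and $P_{h,z}$, each conditioned on $z_h=z$. Lemma 1 applies to $g$ because $h\le s-k$. Averaging (3) gives

$$\mathbb E\|q^g_h(y)-q^g_h(y')\|\le\gamma+SJ^k\cdot5HS\lambda\left(\frac1{d(z)}+\frac1{c_h(z)}\right).$$

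Use the triangle inequality through $q^g_h(y')$, multiply by $d(z)\le2c_h(z)$, and sum over known $z$. Adding the unknown states yields

$$\mathbb E_\omega\|Q^g_h(x_h)-w_h(z_h)\|\le24SH\gamma+\gamma+15HS^3J^k\lambda+2S\lambda\le26SH\gamma .$$

*Step 3: every round deletes more than a quarter.* Suppose at least three quarters survive some round. Lemma 9 then gives $\mathbb E_\omega\|\widehat Q_h(x_h)-w_h(z_h)\|\le104SH\gamma$ for $h<m$.

Write $W_h(z)=\max_uw_h(z,u)$. The greedy action loses at most $2\|\widehat Q_h(x_h)-w_h(z_h)\|$ in $w_h$. Equation (4) holds at known states and fails by at most one elsewhere. Also $W_1(z_1)\ge\eta-5H\gamma$, by (8) and the definition of pending. Telescoping gives

$$\mathbb E_\omega W_m(z_m)\ge\eta-5H\gamma-H(208SH\gamma+2S\lambda)\ge\eta-214SH^2\gamma .$$

On the other hand, (8) and the definition of pending give $\mathbb E_PW_m\le\eta/(8S)+6H\gamma$ for each $P\in\Psi$ open at $m$. Since $(\omega,m)$ is stale,

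$$\mathbb E_\omega W_m(z_m)\le2\sum_z\mathbb E_{P_{m,z}}W_m+2S\lambda\le\eta/4+13SH\gamma .$$

These two bounds conflict, because $227SH^2\gamma<3\eta/4$.

After $L$ rounds the committee would therefore have size at most $(3/4)^L|\mathcal F|<1$, contradicting Step 1. So every phase creates a probe that is not stale.

*Termination.* Each phase raises

$$\sum_{h\le H}\sum_z\log_2\frac{\max\{c_h(z),\lambda\}}{\lambda}$$

by more than one. This sum lies in $[0,K]$. Hence a $K$-th phase cannot occur.

*Coverage.* Fix $(t,z)$ with $t\le H$ and $v_t(z)\ge2\eta$. Let $V_h^{\rm hit}(z')$ be the largest probability of reaching $(t,z)$ from $(h,z')$. A deterministic latent policy attains it, and uniform actions attain at least $J^{-(t-h)}V_h^{\rm hit}(z')$. If $t\le2k$, the initial uniform probe therefore suffices.

Otherwise consider the reach hypothesis with decoder $\phi^\star$ and the rounded optimal hitting tables, ending in $q_t(y,u)=\mathbf 1\{y=z\}$. It passes by Lemma 8, and its initial value is at least $\eta$. It is not pending at termination. So some $P\in\Psi$ open at $m=t-2k$ has

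$$\mathbb E_PV_m^{\rm hit}(z_m)\ge\eta/(8S)-\alpha/2\ge\eta/(16S).$$

The next $2k$ actions of $P$ are uniform, so $P(z_t=z)\ge\eta/(16SJ^{2k})$. ∎

### B.3 CONTROL AND NASH GUARANTEES

Fix the output library and a game hypothesis $f$ that passes on it. Take $\bar q$ and $w$ from Lemma 2. By Theorem 3, every unknown state has $v_h(z)<2\eta$.

Let $\Gamma_h(z)=\|w_h(z)-Q_h^\star(z)\|$. It vanishes at stage $H+1$ and is at most one at unknown states. At known states,

$$\Gamma_h(z)\le\max_u\sum_{z'}T_h(z'\mid z,u)\Gamma_{h+1}(z').$$

Thus $\Gamma_h(z)$ is at most the largest probability of visiting an unknown state from $(h,z)$. Any policy, followed from stage $h$ by the maximizing continuation, visits an unknown state with probability at most $2SH\eta$. Hence every policy $\omega$ satisfies

$$\mathbb E_\omega\|\bar q_h(z_h)-Q_h^\star(z_h)\|\le3H\gamma+2SH\eta. \tag{9}$$

Next, suppose $\widehat\pi_h(x)$ is maximin for a matrix $\widehat Q_h(x)$. For every opponent $\nu$,

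$$V^\star-V^{\widehat\pi,\nu}=\sum_h\mathbb E_{\widehat\pi,\nu}\big[\mathrm{val}\,Q^\star_h(z_h)-Q^\star_h(z_h,u_h)\big]\le2\sum_h\mathbb E_{\widehat\pi,\nu}\|\widehat Q_h(x_h)-Q^\star_h(z_h)\|. \tag{10}$$

The equality telescopes the latent Bellman equation. The inequality holds because, given the history through $x_h$, the mean of $\widehat Q_h(x_h,u_h)$ is at least $\mathrm{val}\,\widehat Q_h(x_h)$. A symmetric bound holds for the minimizer.

*Proof of Theorem 4.* By Lemma 8, the rounded $Q^\star$ with decoder $\phi^\star$ always passes. Every nonfinal round deletes more than a quarter of $\mathcal C$, so there are at most $L$ rounds.

Let $\omega=(\widehat\pi,\nu)$ be the last pair, and let $f\in\mathcal C$ pass on its probes. Apply Lemma 2(b) to $(\omega,h)$, add the unknown mass $2S\eta$, and use (9):

$$\mathbb E_\omega\|Q_h^f(x_h)-Q_h^\star(z_h)\|\le2\gamma+2S\eta+3H\gamma+2SH\eta\le5SH\eta .$$

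At least three quarters of $\mathcal C$ satisfy this bound. Lemma 9 and (10) give $V^\star-V^{\widehat\pi,\nu}\le40SH^2\eta=\varepsilon$. ∎

*Proof of Theorem 5.* The rounded $Q^\star$ shows that a passing hypothesis exists. Fix any passing $f$, any policy $\omega$, and a stage $h\le H$. Put $j=\max\{1,h-k\}$.

Run $\omega$. If $z_j=z$ is known, draw a second observation $\tilde x_j$ from $P_{j,z}$ conditioned on $z_j=z$. Evolve it with the same actions and latent states as the real trajectory, coupling the two emissions maximally at each step.

By forgetfulness, the observations meet with probability at least $1-\xi$ at each step and then remain equal. If $j=1$, they are equal from the start. Otherwise $k<H$ and $\xi^k\le\gamma$. In both cases they differ at stage $h$ with probability at most $\gamma$.

Given the joint past, $\tilde x$ moves according to the true Markov observation kernel. The induction used for (7) therefore gives

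$$\Pr(\tilde x_h=x\mid z_j=z)\le J^kP_{j,z}(x_h=x)/\lambda .$$

Now bound separately the event that $z_j$ is unknown, the event that the coupling fails, and the error at $\tilde x_h$. Lemma 2(a) gives

$$\mathbb E_\omega\|Q_h^f(x_h)-\bar q_h(z_h)\|\le2S\eta+\gamma+\gamma+2S^2J^{2k}\alpha/\lambda\le2S\eta+3\gamma .$$

With (9), this yields $\mathbb E_\omega\|Q_h^f(x_h)-Q_h^\star(z_h)\|\le5SH\eta$ for every $\omega$. Applying (10) to both players gives $\mathrm{Gap}\le20SH^2\eta\le\varepsilon$. ∎

### B.4 LOWER BOUNDS

*Proof of Proposition 6.* Assume $\ell\ge1$, since the claim is otherwise trivial. Actions lie in $\mathbb Z_A$ and latent states in $\mathbb Z_A\cup\{\bot\}$. Put $\rho=\xi/(2-\xi)$. Then $\rho\ge\xi^2$, so $\rho^\ell\ge4\varepsilon$.

Each of the first $\ell$ latent transitions takes one of two forms:

- With probability $1-\rho$ it is a *refresh*. The next state is $\bot$ with probability $1/2$ and uniform on $\mathbb Z_A$ otherwise.
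- With probability $\rho$ it is a *carry*. The next state is uniform on $\mathbb Z_A$ if $a=z$, and is $\bot$ otherwise.

The only reward is $\mathbf 1\{z_{\ell+1}\ne\bot\}$. Later stages are trivial.

A *public* observation displays the stage and latent state. A *private* observation is a string $(\sigma_1,a_1,\dots,a_{h-1},\sigma_h)$ over $\mathbb Z_A$. The initial observation is private, with $\sigma_1=0$. A carry from a private observation appends the action and a fresh uniform symbol. Every other transition produces a public observation.

For $\theta\in\mathbb Z_A^\ell$, set $\theta_{\ell+1}=0$. The decoder $\phi_\theta$ reads public observations literally. It maps a private string to $\sigma_h+\theta_h$ if $a_i=\sigma_i+\theta_i$ for all $i<h$, and to $\bot$ otherwise. Under each $\phi_\theta$, the latent transitions are as stated. Instance $\theta$ has true decoder $\phi_\theta$.

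The observations are Markov. Given any next latent state, its public observation has probability at least $(1-\rho)/(1+\rho)=1-\xi$. So the emissions are $\xi$-forgetful.

No policy earns reward if the last refresh produces $\bot$. The policy $a=z$ earns reward in every other case. With probability $\rho^\ell$ there is no refresh, and reward then requires the *guess* $(a_i-\sigma_i)_{i\le\ell}$ to equal $\theta$. An $\varepsilon$-optimal policy must guess $\theta$ with conditional probability at least $3/4$. Its guess law does not depend on the instance, so such a policy identifies $\theta$.

The observation dynamics do not depend on $\theta$, and each episode's reward tests at most one guess. For uniform $\theta$, a learner using $N$ episodes identifies it with probability at most $(N+1)/A^\ell$. ∎

*Proof of Proposition 7.* The instance is a password $\theta\in\{0,1\}^{H-1}$ and a bit $\sigma$. The first $H-1$ stages have a fixed observation and no reward. At stage $H$, the latent state is a fair bit $z$ and the reward is $\mathbf 1\{a=z\}$.

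The observation is normally $(\text{public},z)$. If the minimizer's earlier actions equal $\theta$, then with probability $\xi$ it is $(\text{private},z\oplus\sigma)$ instead. The two decoders correspond to the two values of $\sigma$. The observation laws themselves satisfy (1). Alternatively, writing the action history into the earlier observations makes the emissions Markov and preserves (1) for labels.

A maximizer who decodes correctly earns one against every opponent. Fix a returned policy $\widehat\pi$ and let the minimizer play $\theta$. Let $p_\sigma$ be the probability of reward given a private observation. The displayed bit is fair for both values of $\sigma$, so $p_0+p_1=1$. The gap is at least $\xi(1-p_\sigma)$. Hence success requires $p_\sigma>1/2$.

Draw $(\theta,\sigma)$ uniformly. Until the learner plays $\theta$, its transcript agrees with one in which private observations never occur. In that reference run, it plays $\theta$ with probability at most $N2^{1-H}$, and its output is independent of $\sigma$. Its success probability is therefore at most $1/2+N2^{1-H}$. Reaching $3/4$ requires $N\ge2^{H-3}$. ∎

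## C LIMITATIONS AND OPEN QUESTIONS

**Structural assumptions.** The decoder class must contain the true decoder, and (1) must hold for every member. A candidate whose label records the past without noise violates this condition. Rewards depend only on the latent state, whereas Anonymous (2027) allows known observation-dependent rewards. Emissions may react to the current episode but not to earlier ones.

**Rates and computation.** The results concern episode complexity. The algorithms enumerate $\mathcal F$, and we do not have an oracle-efficient implementation. The polynomial factors in (5) are not optimized and are much larger than the known rates at $\xi=0$. The upper and lower bounds agree only up to a constant in the exponent of $J$.
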